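# Optimal Trade-Offs for Differentially Private Fair Post-Processing of Many Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Xian, Li, Kamath and Zhao (2024) post-process a regressor to satisfy statistical parity under differential privacy, with bounds that trade fairness against error through the number of histogram bins. This paper determines when such a trade-off is unavoidable. For polynomially related tolerances, we characterize the sample complexity of post-processing $T$ norm-bounded regressors with one privacy budget. The bounds match up to logarithms for every $T$, and up to constants for large $T$, where they depend on neither $T$ nor the dimension. Under approximate privacy, the error-fairness curve of Xian et al. can be attained for arbitrarily many regressors, and is then optimal up to logarithms. Under pure privacy it cannot be attained: the optimal product of unfairness and excess risk is $\Theta((n\varepsilon)^{-1/2})$. The lower bound holds for linear regressors and applies to every private algorithm.

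## 1 Introduction

A dataset containing sensitive attributes is often used to correct more than one model. An institution may predict many responses from one representation, or maintain many versions of a score. All these corrections draw on the same privacy budget.

Xian et al. (2024) treat a single regressor. They estimate its output distributions with a $k$-bin Laplace histogram and transport them to a barycenter. For constant $\varepsilon$ and $k\le n^{1/3}$, their bounds are $\widetilde O(\sqrt{k/n})$ on the fairness violation and $\widetilde O(1/k)$ on the excess risk, so coarser bins are fairer but less accurate. They also note that producing two regressors doubles the budget. They give no lower bound, which leaves open whether either cost is necessary.

We show that the two costs are linked. Suppose each regressor may exceed the parity tolerance $\alpha$ by $\eta$, and the optimal fair risk by $\gamma$. Define

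$$
k=\frac1{\sqrt{\gamma(\gamma+\eta)}},\qquad \xi=\eta+\min\{\alpha,\gamma\},\qquad \kappa=\min\Big\{\sqrt T,\;k,\;\sqrt{\ln(1/\delta)}\Big\}.
$$

Here $k$ plays the role of the number of bins, and $\xi$ is the precision needed on the CDFs. We prove that the sample complexity for $T$ regressors under $(\varepsilon,\delta)$-differential privacy is

$$
n_0=\frac1{\xi^2}+\frac{\kappa}{\varepsilon\xi}\min\Big\{\sqrt T,\;\frac k\xi\Big\}. \tag{1}
$$

The bounds match within a factor $O(\ln^3k)$, and within a constant when $T\ge k^2/\xi^2$. Thus finer bins are almost free for one regressor, but have a polynomial price for many, whatever algorithm is used.

**Paper Organization.** Section 2 sets up the problem. Section 3 gives the algorithm, and Section 4 the matching lower bound, which is our main contribution. Proofs are in Appendices A and B.

### 1.1 Related Work

**Differential Privacy.** Our algorithm combines the projection mechanism (Nikolov et al., 2013) with a multiscale representation of CDFs, as in Dwork et al. (2010) and Boedihardjo et al. (2024). For $T=1$, a polylogarithmic dependence on $k$ is what those representations already provide. Nikolov (2023) obtained optimal average-error query release under pure privacy. Our Lemma 2 is a short substitute for his mechanism. Blum et al. (2008) studied the related release of large-margin halfspace queries.

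Our lower bound follows Bun et al. (2014) in composing a tracing attack with a reconstruction attack. It uses the correlation test of Dwork et al. (2015), Fourier decoding (Dwork and Yekhanin, 2008), and the group privacy argument of Steinke and Ullman (2016). Those works concern queries fixed in advance. A fair regressor instead reveals the answer to a query *chosen by the algorithm*, which can differ from the intended query on a constant fraction of the population. The new step is to trace at precision $\xi$ despite this much larger discrepancy.

**Algorithmic Fairness.** The barycenter description of optimal fair regression is due to Chzhen et al. (2020) and Le Gouic et al. (2020). Xian et al. (2024) extended it to approximate parity.

**Fairness and Privacy.** Private post-processing of one classifier is studied by Jagielski et al. (2019), Ghoukasian and Asoodeh (2024), and Say et al. (2025). Known obstructions concern exact fairness (Cummings et al., 2019) or accuracy on rare subpopulations (Sanyal et al., 2022). Gu et al. (2025) and Lalanne et al. (2026) privately estimate barycenters and smooth transport maps, without parity constraints. We know of no earlier lower bound that forces the trade-off in (1).

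## 2 Preliminaries

Let $\mu$ be a distribution of $(X,A)$. The features $X$ lie in the Euclidean unit ball of $\mathbb R^d$, and the attribute $A$ lies in a finite set $\mathcal A$. We assume $w_a:=\Pr(A=a)\ge w$ for a known constant $w>0$. Constants in upper bounds depend only on $w$.

We are given public regressors $f_1,\dots,f_T$ with values in $[-1,1]$. They are *norm-bounded*, meaning that

$$
|f_t(x,a)-f_t(x',a)|\le\|M_{t,a}(x-x')\|_2\quad\text{for matrices with }\|M_{t,a}\|_F\le1.
$$

This covers linear regressors of norm at most one. It also covers any 1-Lipschitz network applied after a linear layer of Frobenius norm at most one.

An algorithm receives $n$ i.i.d. samples from $\mu$ and outputs randomized regressors $\bar f_1,\dots,\bar f_T$.

**Definition 1 (Differential Privacy).** An algorithm $\mathscr A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathscr A(S)\in O)\le e^\varepsilon\Pr(\mathscr A(S')\in O)+\delta$ for all events $O$ and all datasets $S,S'$ that differ by one substitution. Pure DP is the case $\delta=0$, where we read $\ln(1/\delta)=\infty$.

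**Definition 2 (Statistical Parity).** The unfairness $\Delta_{\rm SP}(g)$ is the largest Kolmogorov–Smirnov (KS) distance between the laws of $g(X,A)$ in two groups.

Write

$$
ER_t(g)=\mathbb E(g(X,A)-f_t(X,A))^2,\qquad \mathrm{OPT}_t(\alpha)=\inf\{ER_t(g):\Delta_{\rm SP}(g)\le\alpha\}.
$$

When $f_t$ is the Bayes regressor of its response, $ER_t$ is the usual excess risk. If the Bayes regressor is some other $f_t^*$ with values in $[-1,1]$, our risk bounds gain a term $8\,\mathbb E|f_t-f_t^*|$, since the square is 4-Lipschitz on $[-2,2]$.

**Definition 3 (Success).** The output $\bar f_t$ is *good* if

$$
\Delta_{\rm SP}(\bar f_t)\le\alpha+\eta\quad\text{and}\quad ER_t(\bar f_t)\le\mathrm{OPT}_t(\alpha)+\gamma.
$$

An algorithm *succeeds* if $\frac1T\sum_t\Pr(\bar f_t\text{ is good})\ge2/3$ for every $\mu$.

Throughout, $\alpha\in[0,1/2]$, $\gamma,\eta\in(0,1/4]$, $\varepsilon\in(0,1]$ and $\delta\in[0,1/2]$.

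## 3 Fair and Private Post-Processing of Many Regressors

### 3.1 Post-Processing from Approximate CDFs

It suffices to estimate the output distributions at resolution $1/k$ and precision $\xi$.

**Lemma 1.** *Let $h$ be a known randomized regressor with finitely many values in $[-1,1]$ and $|h-f_t|\le1/(20k)$. Let $H(a,v)=\Pr(A=a,\ h(X,A)\le v)$. From any $\widehat H$ with $\|\widehat H-H\|_\infty\le w\xi/768$, one can construct a good $\bar f_t$.*

The construction solves the barycenter problem for the cheapest distributions consistent with $\widehat H$. It then moves each prediction only as far as the nearest plausible target quantile. This avoids an additive estimation term in the risk, so $\gamma$ may be much smaller than $\eta$.

### 3.2 Privacy via Multiscale Projection

Let $J=\lceil\log_2(40k)\rceil$. At level $l\le J$, split $[-1,1]$ into $2^l$ equal intervals. Let $h_t$ round $f_t$ without bias to an endpoint of its level-$J$ interval.

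For an interval $I$, let $r_I$ be the ramp that is 1 to the left of $I$, 0 to its right, and linear on $I$. Let $\Lambda_I$ be the symmetric tent of height one on $I$. If $I$ has level $J$ and left endpoint $v$, then $\Pr(h_t\le v\mid f_t=y)=r_I(y)$. Replacing an interval by one of its halves changes its ramp by $\pm\frac12$ times its tent. Hence

$$
r_I=r_{[-1,1]}+\sum_{l=0}^{J-1}\pm\tfrac12\Lambda_{I_l}, \tag{2}
$$

where $I_l$ is the level-$l$ ancestor of $I$.

Let $\psi_l(y)$ be the vector of level-$l$ tents at $y$. At level 0, append the coordinates $1$ and $r_{[-1,1]}(y)$. Stack these vectors over regressors and groups:

$$
\Psi_l(x,a)=T^{-1/2}\big(\mathbb 1[a=a']\,\psi_l(f_t(x,a))\big)_{t,a'},\qquad K_l=\operatorname{conv}\{\pm\Psi_l(x,a)\}_{x,a}.
$$

For a bounded set $V$, write $s_V(z)=\sup_{v\in V}\langle v,z\rangle$ and $\operatorname{rad}(V)=\sup_{v\in V}\|v\|_2$. Its Gaussian width is $\mathcal W(V)=\mathbb E\,s_V(G)$, with $G$ standard Gaussian. The useful fact is that $\mathcal W(K_l)=O(2^l)$ for all $T$ and $d$. The next lemma lets us exploit this under pure DP.

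**Lemma 2.** *Let $K\ne\{0\}$ be compact, convex and symmetric, and let $\lambda(K)=2(\mathcal W(K)+\operatorname{rad}(K))$. There is a random vector $Z$ with density $\nu$ such that:*

1. *$\nu(z+v)\le e^{s\lambda(K)}\nu(z)$ for all $z$, $s\ge0$ and $v\in sK$;*
2. *$\mathbb E\,s_V(Z)\le\mathcal W(V)+2\operatorname{rad}(V)$ for every bounded $V$.*

> **Algorithm 1: Fair and Private Post-Processing of $T$ Regressors**
>
> 1. If $T\ge k^2/\xi^2$, set $(\varepsilon_l,\delta_l)=(2^{(l-J)/2}\varepsilon/3,\ 2^{l-J}\delta)$. Otherwise set $(\varepsilon_l,\delta_l)=(\varepsilon/J,\ \delta/J)$.
> 2. For each $l<J$, compute $m_l=\frac1n\sum_i\Psi_l(x_i,a_i)$ and $\widehat m_l=m_l+\sigma_lZ_l$. Use whichever noise has the smaller scale:
>    - standard Gaussian, with $\sigma_l=12\sqrt{\ln(2/\delta_l)}/(n\varepsilon_l)$;
>    - that of Lemma 2 for $K_l$, with $\sigma_l=2\lambda(K_l)/(n\varepsilon_l)$.
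> 3. If $T\ge k^2/\xi^2$, replace each $\widehat m_l$ by its Euclidean projection onto $K_l$.
> 4. For each $t$, assemble $\widehat H_t$ from the vectors $\sqrt T\,\widehat m_l$ using (2), and apply Lemma 1.

### 3.3 Statistical Analysis

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. It succeeds when $n\ge Cn_0\ln^3k$. If $T\ge k^2/\xi^2$, it succeeds when $n\ge Cn_0$.*

Success is an average over the regressors. When $\delta>0$, combining Lemma 1 with private multiplicative weights handles all of them simultaneously.

**Theorem 2.** *For $\delta>0$, there is an $(\varepsilon,\delta)$-DP algorithm whose $T$ outputs are all good with probability at least $2/3$, provided*

$$
n\ge C\,\frac{k\sqrt{\ln(1/\delta)}}{\varepsilon\xi^2}\,\ln^{3/2}(Tk).
$$

## 4 Lower Bound

**Theorem 3.** *For every even $\ell\ge2$ there is $c>0$ such that the following holds. Suppose $\gamma,\eta\le c$, $\xi^{-2}\le k^\ell$ and $0\le\delta\le\varepsilon^2/k^4$. For every $T\ge1$, there are $T$ linear regressors of norm at most one, in dimension at most $k^2$, for which every successful $(\varepsilon,\delta)$-DP algorithm needs $n\ge c\,n_0$. Two groups of equal weight suffice.*

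The outputs may be arbitrary randomized functions of $(x,a)$. Labels do not help, because the responses can be taken equal to $f_t(X,A)$. The bound therefore covers in-processing as well.

In the hard instance, one group has scores of order $1/k$ and the other has two well-separated scores. A good regressor must pull the first group apart at nearly the correct threshold. Its fairness then reveals a count to precision $O(\xi)$. Linear scores of order $1/k$ leave room for about $k^2$ hidden bits per individual, and we show that these counts trace them.

**Error-Privacy-Fairness Trade-Off.** The table lists $\varepsilon$ times the privacy term of (1). Its last column assumes $\ln(1/\delta)\le\min\{T,k^2\}$.

| Number of regressors | Pure DP | Approximate DP |
|---|---|---|
| $T\le k^2$ | $T/\xi$ | $\sqrt{T\ln(1/\delta)}/\xi$ |
| $k^2\le T\le k^2/\xi^2$ | $k\sqrt T/\xi$ | $\sqrt{T\ln(1/\delta)}/\xi$ |
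| $T\ge k^2/\xi^2$ | $k^2/\xi^2$ | $k\sqrt{\ln(1/\delta)}/\xi^2$ |

The cost first grows as it would under composition, and stops growing at $T=k^2/\xi^2$. Beyond that point, take $\alpha=0$ and $\eta\le\gamma$, so that $k\asymp1/\gamma$. In the range of Theorem 3, the optimal trade-offs are

$$
\eta\asymp\frac{k}{\sqrt{n\varepsilon}}\quad\text{(pure DP)},\qquad\qquad \eta\asymp\sqrt{\frac{k\sqrt{\ln(1/\delta)}}{n\varepsilon}}\quad\text{(approximate DP)}.
$$

For constant $\varepsilon$, the second is the curve of Xian et al. up to logarithms, with the same balanced rate $n^{-1/3}$. Under pure DP, the best balanced rate is $(n\varepsilon)^{-1/4}$.

## 5 Conclusion and Future Work

We determined the cost of making many regressors fair with one privacy budget. Once the regressors are numerous, every private algorithm faces a polynomial trade-off between resolution and fairness.

Several gaps remain. For small $T$, our bounds differ by $O(\ln^3k)$. Under pure DP, our upper bound is only an average over regressors. We do not determine the dependence on the number of groups, or the behavior when $\xi$ is superpolynomially small in $k$. Finally, we make no claim that the algorithms run in polynomial time.

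## A Proofs for Section 3

### A.1 Proof of Lemma 1

Drop the index $t$. Put

$$
e=\frac1{20k},\qquad \beta=\frac\xi{192},\qquad m=\frac{\min\{\alpha,\gamma\}}{32},\qquad P=\mathrm{OPT}(\alpha-m).
$$

The zero regressor shows $P\le1$. Clipping outputs to $[-1,1]$ increases neither risk nor unfairness, so we compare only with regressors in that range.

**Tightening the Tolerance.** Suppose the output CDFs $G_a$ of a regressor are pairwise within $\alpha$. The CDFs $\min\{G_a,\ \min_{a'}G_{a'}+\alpha-m\}$ are pairwise within $\alpha-m$. Each is within $m$ of $G_a$ in KS distance, hence within $2m$ in $W_1$. Transporting the outputs to them changes the risk by at most $8m$. Therefore

$$
P\le\mathrm{OPT}(\alpha)+\gamma/4. \tag{3}
$$

**Construction.** Minimize $\sum_aw'_aW_2^2(p'_a,q'_a)$ over the following compact set:

- group weights $w'_a$ and laws $p'_a$ on the values of $h$, whose joint CDF is within $w\beta/4$ of $\widehat H$;
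- laws $q'_a$ on $[-1,1]$ that are pairwise within $\alpha-m$ in KS distance.

If this set is empty, output zero. Under the hypothesis of the lemma, the true weights and the true laws $p_a$ of $h$ are feasible. So the minimum is at most $(\sqrt P+e)^2$.

The true and selected joint CDFs differ by at most $w\beta/2$. Hence $w_a\le(1+\beta)w'_a$, and the CDFs $F_a,F'_a$ of $p_a,p'_a$ differ by at most $\beta$.

Let $Q_a,R_a$ be the quantile functions of $p'_a,q'_a$. Extend them by $-\infty$ on $(-\infty,0]$ and by $+\infty$ on $(1,\infty)$. Given $v=h(x,a)$, draw $\omega$ uniformly from $(0,1)$ and set

$$
u'=(1-\omega)F'_a(v^-)+\omega F'_a(v).
$$

Let $g(x,a)$ be the point of $[R_a(u'-2\beta),R_a(u'+2\beta)]$ nearest to $v$. The regressor $\bar f$ outputs $f$ with probability $\eta/2$, and $g$ otherwise.

**Fairness Guarantee.** Define $u$ like $u'$, using $F_a$ and the same $\omega$. Within group $a$, the variable $u$ is uniform and $|u-u'|\le\beta$. Thus $R_a(u-3\beta)\le g\le R_a(u+3\beta)$, so the law of $g$ is within $3\beta$ of $q'_a$ in KS distance. It follows that

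$$
\Delta_{\rm SP}(\bar f)\le\alpha-m+6\beta+\eta/2\le\alpha+\eta.
$$

**Error Bound.** Almost surely $v$ is the $u$-quantile of $p_a$, so $Q_a(u-\beta)\le v\le Q_a(u+\beta)$. An upward move requires $u>\beta$ and has length at most $(R_a-Q_a)_+(u-\beta)$. A downward move requires $u+\beta\le1$ and has length at most $(Q_a-R_a)_+(u+\beta)$. Therefore

$$
\mathbb E[(g-h)^2\mid A=a]\le\int_0^1(R_a-Q_a)^2=W_2^2(p'_a,q'_a).
$$

The triangle inequality gives $ER(g)\le(1+\beta)(\sqrt P+2e)^2$. Since $(1-\eta/2)(1+\beta)\le1-\eta/4+\gamma/192$,

$$
ER(\bar f)\le\Big(1-\frac\eta4\Big)(\sqrt P+2e)^2+\frac\gamma{48}\le P+\min\Big\{6e,\frac{16e^2}\eta\Big\}+\frac\gamma{48}.
$$

The second entry of the minimum uses $(x+y)^2\le x^2/(1-s)+y^2/s$ with $s=\eta/4$. The first entry is at most $\gamma/2$ when $\eta\le\gamma$, and the second is at most $\gamma/2$ when $\eta\ge\gamma$. Combining with (3) finishes the proof. ∎

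### A.2 Proof of Lemma 2

We use the Wills functional inequality (McMullen, 1991; Vitale, 1996): for every nonempty bounded $V\subset\mathbb R^p$,

$$
(2\pi)^{-p/2}\int e^{-\operatorname{dist}(z,V)^2/2}\,dz\le e^{\mathcal W(V)}. \tag{4}
$$

Write $\lambda=\lambda(K)$ and define

$$
\nu(z)\propto\int_0^\infty\lambda e^{-\lambda r}e^{-\operatorname{dist}(z,rK)^2/2}\,dr.
$$

The normalizing constant is finite by (4), and is at least $(2\pi)^{p/2}$ because $0\in K$.

For $v\in sK$, convexity and symmetry give $\operatorname{dist}(z,(r+s)K)\le\operatorname{dist}(z+v,rK)$. Hence $\nu(z)\ge e^{-\lambda s}\nu(z+v)$, which is the first claim.

For the second, scale $V$ to have radius one. For $u\in V$ and $v\in rK$,

$$
\langle u,z\rangle-\tfrac12\|z-v\|^2=-\tfrac12\|z-v-u\|^2+\langle u,v\rangle+\tfrac12\|u\|^2.
$$

Taking suprema gives

$$
s_V(z)-\tfrac12\operatorname{dist}(z,rK)^2\le-\tfrac12\operatorname{dist}(z,V+rK)^2+r\operatorname{rad}(K)+\tfrac12.
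$$

Now (4) yields

$$
\mathbb E\,e^{s_V(Z)}\le e^{\mathcal W(V)+1/2}\int_0^\infty\lambda e^{-\lambda r/2}\,dr=2e^{\mathcal W(V)+1/2}.
$$

The claim follows from Jensen's inequality. ∎

### A.3 Proof of Theorem 1

**Geometry.** Tents of one level have disjoint interiors. So $\|\psi_l\|_1\le3$, and $\psi_l$ is $2^{l+1}$-Lipschitz in Euclidean norm. Let $\Sigma_a=\frac1T\sum_tM_{t,a}^\top M_{t,a}$, which has trace at most one. Then

$$
\|\Psi_l(x,a)-\Psi_l(x',a)\|_2\le2^{l+1}\|\Sigma_a^{1/2}(x-x')\|_2.
$$

By the Sudakov–Fernique inequality, the range of $\Psi_l(\cdot,a)$ has width at most $2^{l+1}\mathbb E\|\Sigma_a^{1/2}G\|_2\le2^{l+1}$. Accounting for signs and groups gives $\mathcal W(K_l)\le|\mathcal A|(3+2^{l+2})\le C2^l$.

Let $V$ be $T^{-1/2}$ times a product of $T$ unit $\ell_1$ balls, one for each regressor's block of coordinates. Then

$$
s_V(y)=T^{-1/2}\sum_t\|y_t\|_\infty\le\|y\|_2,\qquad \operatorname{rad}(V)=1,\qquad \mathcal W(V)\le C\sqrt{TJ}.
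$$

Since $K_l\subset3V$, we obtain $\lambda(K_l)\le C\min\{2^l,\sqrt{TJ}\}$.

**Privacy.** A substitution changes $m_l$ by an element of $\frac2nK_l$, whose norm is at most $6/n$. So level $l$ is $(\varepsilon_l,\delta_l)$-DP, by Lemma 2 or by the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1). The budgets sum to at most $(\varepsilon,\delta)$.

**Accuracy.** Each ramp is an average of threshold indicators. The Dvoretzky–Kiefer–Wolfowitz inequality therefore bounds the expected sampling error, uniformly over ramps, by $C/\sqrt n$. By (2),

$$
\frac1T\sum_t\mathbb E\|\widehat H_t-H_t\|_\infty\le\frac C{\sqrt n}+2\sum_{l<J}\mathbb E\,s_V(\widehat m_l-m_l). \tag{5}
$$

Both kinds of noise satisfy the second claim of Lemma 2.

If $T<k^2/\xi^2$, then $\sigma_l\le CJ^{3/2}\kappa/(n\varepsilon)$, and each summand is at most $C\sigma_l\sqrt{TJ}$. The sum is at most $CJ^3\kappa\sqrt T/(n\varepsilon)$.

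If $T\ge k^2/\xi^2$, then $\sigma_l\le C\kappa\sqrt{J-l}\;2^{(J-l)/2}/(n\varepsilon)$. Since $m_l\in K_l$, the projection satisfies

$$
\|\widehat m_l-m_l\|_2^2\le\sigma_l\langle Z_l,\widehat m_l-m_l\rangle\le2\sigma_l\,s_{K_l}(Z_l).
$$

Consequently

$$
\mathbb E\|\widehat m_l-m_l\|_2^2\le C\,\frac{k\kappa}{n\varepsilon}\sqrt{J-l}\;2^{-(J-l)/2},
$$

and the sum in (5) is at most $C\sqrt{k\kappa/(n\varepsilon)}$.

In both cases the stated sample size makes (5) at most $\frac13\cdot w\xi/768$. Markov's inequality and Lemma 1 finish the proof. ∎

### A.4 Proof of Theorem 2

We use two published results.

- *Dual Sudakov inequality* (Pajor and Tomczak-Jaegermann, 1986). For any seminorm $\|\cdot\|$, the Euclidean unit ball has an $r$-net of log-cardinality at most $C(\mathbb E\|G\|/r)^2$.
- *Private multiplicative weights* (Hardt and Rothblum, 2010; see Vadhan, 2017). For counting queries $\mathcal Q$ on a finite universe $\mathcal U$, there is an $(\varepsilon,\delta)$-DP algorithm that, with probability $0.9$, answers all of them within $C\big(\sqrt{\ln|\mathcal U|\ln(1/\delta)}\,\ln|\mathcal Q|/(n\varepsilon)\big)^{1/2}$.

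Take $\|x\|=\max_{t,a}\|M_{t,a}x\|_2$. Gaussian concentration gives $\mathbb E\|G\|\le C\sqrt{\ln(2T)}$. So there is a $1/(40k)$-net of log-cardinality at most $Ck^2\ln(2T)$.

Let $h_t$ evaluate $f_t$ at the nearest net point and round to the nearest level-$J$ endpoint. Then $|h_t-f_t|\le1/(20k)$. The joint CDFs of all the $h_t$ consist of $O(Tk)$ counting queries on the product of the net with $\mathcal A$. With probability $0.9$, their sampling errors are all at most $C\sqrt{\ln(Tk)/n}$. Release these queries and apply Lemma 1. ∎

## B Proofs for Section 4

Constants in this appendix depend only on $\ell$. Fix

$$
\rho=\binom{\ell}{\ell/2}2^{-\ell},\qquad \sigma=\frac\rho{400},\qquad \tau=\frac{20}{\sigma k},\qquad \bar\tau=(\ell+1)\tau,\qquad b=\frac{\gamma k}2\le\frac12.
$$

For small enough $\gamma+\eta$ we have $4\bar\tau^2\le\gamma$. The groups $0$ and $1$ have equal weight, and $\mathbb E_a$ denotes expectation within group $a$.

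### B.1 What a Good Regressor Reveals

Define

$$
\varphi(y)=\begin{cases}4y_+^2/b^2,&y\le b/2,\\ 2-4(b-y)_+^2/b^2,&y\ge b/2.\end{cases}
$$

This function is nondecreasing from 0 to 2, is $(4/b)$-Lipschitz, and equals 1 at $b/2$.

**Lemma 3.** *Let $F=f(X,A)$. In group 0, suppose $F=b$ with probability $\frac12+\alpha$, and $F=0$ otherwise. In group 1, suppose $\tau\le|F|\le\bar\tau$ and*

$$
\iota:=\big|\Pr(F>0\mid A=1)-\tfrac12\big|\le\frac\sigma{10(\ell+1)}. \tag{6}
$$

*Let $U$ be the prediction of a good regressor, and put*

$$
\mathrm{err}=\mathbb E_1\big|\varphi(U)-\mathbb 1[F>0]\big|,\qquad \Gamma=\mathbb E_0\varphi(U)-\mathbb E_1\varphi(U)-2\alpha.
$$

*Then $\mathrm{err}\le\sigma$ and $|\Gamma|\le64\xi$.*

*Proof.* Let $\Phi=b^2\varphi/4$. It is $b$-Lipschitz, with $0\le\Phi(y)\le y^2$ and $\Phi(y)+\Phi(b-y)=b^2/2$. In particular $(y-b)^2+\Phi(y)\ge b^2/2$, so

$$
\mathbb E_0[(U-F)^2+\Phi(U)]\ge(\tfrac12+\alpha)\,b^2/2. \tag{7}
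$$

For all real $y$ and $s$, we claim

$$
(y-s)^2-\Phi(y)\ge-bs_++\frac{b|s|}2\big|\varphi(y)-\mathbb 1[s>0]\big|-3s^2. \tag{8}
$$

If $s\le0$, the left side is at least $2|s|y_+$, and $\varphi(y)\le4y_+/b$.

If $s>0$, put $v=y-b/2$. The left side equals $y^2-\Phi(y)-bs-2sv+s^2$. For $v\le0$, this is at least $-bs+2s|v|$. For $v>0$, the Lipschitz bound gives $y^2-\Phi(y)\ge v^2\ge4sv-4s^2$, so it is at least $-bs+2s|v|-3s^2$. Since $|\varphi(y)-1|\le4|v|/b$, (8) follows.

Adding (7) to the group-1 expectation of (8) gives

$$
2ER+\frac{b^2}4\Gamma\ge\frac{b^2}4-b\,\mathbb E_1F_++\frac{b\tau}2\,\mathrm{err}-3\bar\tau^2.
$$

Compare with the following regressor. In group 0, move mass $\frac12$ from $b$ to $b/2$. In group 1, send the upper half of the scores to $b/2$ and the lower half to $0$, breaking ties at random. Its unfairness is $\alpha$, so

$$
2\,\mathrm{OPT}(\alpha)\le\frac{b^2}4-b\,\mathbb E_1F_++b\bar\tau\iota+\bar\tau^2.
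$$

Subtract, and use $ER-\mathrm{OPT}(\alpha)\le\gamma$, $4\bar\tau^2\le\gamma$ and $b\bar\tau\iota\le\gamma$. Since $b\tau/2=5\gamma/\sigma$,

$$
\frac{5\gamma}\sigma\,\mathrm{err}\le4\gamma+\frac{b^2}4\Gamma. \tag{9}
$$

The function $\varphi$ has total variation 2, so fairness gives $-4\alpha-2\eta\le\Gamma\le2\eta$. As $b^2=\gamma/(4(\gamma+\eta))$, inequality (9) implies both $\mathrm{err}\le\sigma$ and $\Gamma\ge-64(\gamma+\eta)$. The three bounds on $\Gamma$ give $|\Gamma|\le64\xi$. ∎

### B.2 Proof of Theorem 3

**A Two-Point Bound.** Take $T$ copies of $f(x)=x$ on $[-1,1]$, with group 0 as in Lemma 3. In group 1, let $X\in\{-\tau,\tau\}$, with $\Pr(X=\tau)=\frac12\pm129\xi$ under the two hypotheses.

Suppose one regressor were good under both. Since $\mathrm{err}\le\sigma$, the conditional means of $\varphi(U)$ at $\tau$ and $-\tau$ would differ by at least $1/2$. The two values of $\Gamma$ would then differ by at least $129\xi$, contradicting Lemma 3. So the two output laws of a successful algorithm are at total variation distance at least $1/3$.

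The KL divergence per sample is $O(\xi^2)$, so $n=\Omega(\xi^{-2})$. Also, switching the law of one sample changes the output law by $O(\xi(e^\varepsilon-1+\delta))=O(\xi\varepsilon)$ in total variation, so $n=\Omega(1/(\varepsilon\xi))$.

This gives the first term of (1), and the whole theorem for bounded $T$. From now on, $T$ exceeds a large constant.

**Parameters.** Let $c_1$ and $c_2$ be small constants. Set $D=\lfloor c_2\min\{k^2,T\}\rfloor$. Let $q$ be the largest power of two for which

$$
N:=q^\ell\le\min\{c_1\xi^{-2},\ T/(10D)\}.
$$

Then $q\le k$ and $ND\asymp\min\{T,k^2/\xi^2\}$. Define

$$
\lambda=128\xi,\qquad B=\lambda\sqrt{2^\ell N},\qquad K=\frac{50B}{\sqrt\rho},
$$

$$
L=\min\Big\{\tfrac12\ln\tfrac1\delta,\ \Big(\frac\rho{8000}\Big)^2D\Big\},\qquad R=\Big\lfloor\frac{\rho\sqrt{D/L}}{2000K}\Big\rfloor,\qquad m=NR.
$$

Choose $c_1$ so that $B\le\rho/800$. Then $K\le1$, and $R\ge4/K-1\ge3/K$.

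By taking $c_2$ small, and then $\gamma,\eta$ small and $T$ large, we can make $N$ and $D$ exceed any required constant. We may thus assume

$$
\frac2m\le64\xi,\qquad \frac{4\lambda}\sigma\le\frac\rho{100},\qquad L\ge1,\qquad e^{-L/2}\le\frac1{\sqrt D},\qquad \frac\delta\varepsilon\le e^{-L}. \tag{10}
$$

The first uses $m\ge3N/K=\Omega(\sqrt N/\xi)$, and the last two use $\delta\le\varepsilon^2/k^4$. Note that $\sqrt L\asymp\kappa$.

**The Instance.** Let $\mathbb V$ be the $\mathbb F_2$-vector space with $q$ elements. There are $N$ blocks $i\in\mathbb V^\ell$. Each contains $R$ individuals $u=(i,r)$, and below $i$ always denotes the block of $u$.

Draw independent $p_{ij}$ uniformly from $[-1,1]$, for $j\in[D]$. Given $p$, draw independent signs $z_{uj}$ with means $p_{ij}$. Group 1 is uniform over the $m$ unit vectors

$$
x_u=\Big(0,\ \frac{(e_{i_1},\dots,e_{i_\ell})}{\sqrt{2\ell}},\ \frac{z_u}{\sqrt{2D}}\Big)\in\mathbb R^{1+\ell q+D},
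$$

where $e_y$ denotes a standard basis vector. Group 0 equals $(1,0,0)$ with probability $\frac12+\alpha$, and the origin otherwise.

For $t=(\omega,j)$ with $\omega\in(\mathbb V\setminus\{0\})^\ell$ and $j\in[D]$, let $f_t(x,a)=\langle\theta_t,x\rangle$, where

$$
\theta_t=\Big(b,\ \tau\sqrt{2\ell}\,\big((-1)^{\omega_l\cdot y}\big)_{l\le\ell,\,y\in\mathbb V},\ \tau\sqrt{2D}\,e_j\Big).
$$

For small $c_2$ and large $k$, the dimension is at most $k^2$, and $\|\theta_t\|^2=b^2+2\tau^2(\ell^2q+D)\le1$. The scores in group 1 are

$$
f_t(x_u,1)=\tau\,(s_\omega(i)+z_{uj}),\qquad s_\omega(i)=\sum_{l\le\ell}(-1)^{\omega_l\cdot i_l}.
$$

They are odd multiples of $\tau$, of magnitude at most $\bar\tau$.

Put $G_\omega(i)=\mathbb 1[s_\omega(i)=0]$ and $\chi_\omega(i)=(-1)^{\ell/2+\omega\cdot i}$. Then $\chi_\omega(i)=1$ whenever $G_\omega(i)=1$. For uniform $i$, the sum $s_\omega(i)$ consists of $\ell$ independent uniform signs. So it is symmetric, and $G_\omega$ has mean $\rho$.

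This list has at most $T/10$ regressors. Repeat it as often as possible and pad it to length $T$. A successful algorithm has average success probability at least $1/2$ on some copy, where the probability includes $(p,z)$. We keep that copy and write $\operatorname{avg}_t$ for averages over it.

Let $\mathcal G_t$ be the event that $\bar f_t$ is good, (6) holds, and

$$
\frac1N\sum_iG_\omega(i)(1-|p_{ij}|)\ge\rho/4.
$$

The left side has mean $\rho/2$ and variance at most $1/N$. The signed imbalance in (6) is $\frac1{2m}\sum_uG_\omega(i)z_{uj}$, which has mean zero and variance at most $1/N$. For large $N$, Chebyshev's inequality gives $\operatorname{avg}_t\Pr(\mathcal G_t)\ge1/3$.

**Removing One Individual.** Let $\phi_t(u)$ be the mean of $\varphi(\bar f_t(x_u,1))$ over the randomness of prediction. Define

$$
a_t(u)=\phi_t(u)-\mathbb 1[f_t(x_u,1)>0],\qquad E_t=\frac1m\sum_u|a_t(u)|,
$$

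$$
y_t(u)=\phi_t(u)-\mathbb 1[s_\omega(i)>0]-\tfrac12G_\omega(i)=\tfrac12G_\omega(i)z_{uj}+a_t(u).
$$

Both $|a_t(u)|$ and $|y_t(u)|$ are at most 2. Let $\Gamma_t$ be as in Lemma 3. On $\mathcal G_t$, we have $E_t\le\sigma$ and $|\Gamma_t|\le\lambda/2$.

Write $[y]_c$ for $y$ clipped to $[-c,c]$. Let $\zeta$ equal 1 on $[0,\sigma]$, equal 0 on $[2\sigma,\infty)$, and be linear in between. Set

$$
\Xi_t=[\Gamma_t]_\lambda\,\zeta(E_t),\qquad \Xi_t^u=\Big[\Gamma_t+\frac{y_t(u)}m\Big]_\lambda\,\zeta\Big(E_t-\frac{|a_t(u)|}m\Big).
$$

The terms involving $z_u$ cancel in both arguments of $\Xi_t^u$. Thus $\Xi_t^u$ is a function of the algorithm's output and $z_{-u}$ alone.

Changing the two factors in turn gives

$$
m(\Xi_t^u-\Xi_t)=\zeta(E_t)\,\vartheta_{tu}\,y_t(u)+r_{tu},\qquad 0\le\vartheta_{tu}\le1,\quad |r_{tu}|\le2\lambda/\sigma. \tag{11}
$$

On $\mathcal G_t$ no clipping occurs, by (10), so there we may take $\zeta(E_t)\vartheta_{tu}=1$.

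Multiply (11) by $\chi_\omega(i)(z_{uj}-p_{ij})$ and average over $u$. There are three contributions.

- The term $\frac12G_\omega(i)z_{uj}$ of $y_t(u)$ gives the average of $\frac12\zeta(E_t)\vartheta_{tu}G_\omega(i)(1-z_{uj}p_{ij})$. This is always nonnegative, and is at least $\rho/8$ on $\mathcal G_t$.
- The term $a_t(u)$ gives at most $2\zeta(E_t)E_t\le4\sigma$ in absolute value.
- The remainder gives at most $4\lambda/\sigma$ in absolute value.

Therefore

$$
\operatorname{avg}_t\,\mathbb E\sum_u\chi_\omega(i)(z_{uj}-p_{ij})(\Xi_t^u-\Xi_t)\ge\frac\rho{24}-\frac\rho{100}-\frac\rho{100}\ge\frac\rho{50}. \tag{12}
$$

**Some Individual Is Traced.** Define

$$
W_{ij}=N\operatorname{avg}_\omega\chi_\omega(i)\,\Xi_{(\omega,j)},\qquad W_j^u=N\operatorname{avg}_\omega\chi_\omega(i)\,\Xi^u_{(\omega,j)}.
$$

By (11), $|W_j^u-W_{ij}|\le3/R\le K$. Orthogonality of the characters gives, for each $j$,

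$$
\frac1N\sum_iW_{ij}^2\le\frac{N^2\lambda^2}{(q-1)^\ell}\le B^2. \tag{13}
$$

In this notation, (12) states that

$$
\frac1{ND}\sum_{u,j}\mathbb E\,(z_{uj}-p_{ij})(W_j^u-W_{ij})\ge\frac\rho{50}.
$$

Clip both $W_j^u$ and $W_{ij}$ to $[-2K,2K]$. This matters only when $|W_{ij}|>K$. By (13), that happens for at most a fraction $B^2/K^2$ of the blocks. The left side therefore decreases by at most $6B^2/K^2\le\rho/400$.

Next we remove the terms containing $[W_{ij}]_{2K}$. This quantity is a function of $z$ and the output, and the output is independent of $p$ given $z$. Under the uniform prior, $\mathbb E[p_{ij}\mid z]=\sum_rz_{(i,r)j}/(R+2)$. Hence

$$
\Big|\,\mathbb E\Big[\sum_r(z_{(i,r)j}-p_{ij})\ \Big|\ z\Big]\Big|\le2.
$$

By (13), these terms contribute at most $2B\le\rho/400$ in absolute value.

Now let

$$
S_u=\sum_j[W_j^u]_{2K}\,(z_{uj}-p_{ij}).
$$

We have shown $\sum_u\mathbb E S_u\ge\rho ND/100$. So some individual $u$ satisfies

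$$
\mathbb E S_u\ge\frac{\rho D}{100R}\ge20K\sqrt{DL}. \tag{14}
$$

**Privacy Forbids Tracing.** Suppose $n\le mL/(8\varepsilon)$. Generate the dataset by sampling the groups, the group-0 points and the indices of individuals, all independently of $(p,z)$.

The number of copies of $u$ is binomial, with mean at most $L/(16\varepsilon)$. By the Chernoff bound, it exceeds $L/(2\varepsilon)$ with probability at most $(e/8)^{L/(2\varepsilon)}\le e^{-L/2}$.

Run the algorithm with $z_u$ replaced by a copy drawn independently given $p$. Let $S'_u$ be the statistic computed from this new output and the original $z$. Condition on $p$, $z_{-u}$ and the new output. Then $S'_u$ is a sum of $D$ independent centered terms, each with range at most $4K$. Hoeffding's inequality gives

$$
\Pr(S'_u>3K\sqrt{DL})\le e^{-L}.
$$

For datasets differing in at most $s$ entries, group privacy gives $\Pr(O)\le e^{s\varepsilon}(\Pr'(O)+\delta/\varepsilon)$. Apply this conditionally on $p$, $z$, the replacement and the sampling choices. Using (10),

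$$
\Pr(S_u>3K\sqrt{DL})\le e^{-L/2}+e^{L/2}\big(e^{-L}+\delta/\varepsilon\big)\le\frac3{\sqrt D}.
$$

Since $S_u\le4KD$, it follows that

$$
\mathbb E S_u\le3K\sqrt{DL}+12K\sqrt D\le15K\sqrt{DL}.
$$

This contradicts (14). Therefore

$$
n>\frac{NRL}{8\varepsilon}=\Omega\Big(\frac{\sqrt{NDL}}{\varepsilon\xi}\Big)=\Omega\Big(\frac\kappa{\varepsilon\xi}\min\Big\{\sqrt T,\frac k\xi\Big\}\Big).
$$

Of the two instances, take the one giving the larger bound. This proves the theorem. ∎
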